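# Gelfand numbers of weighted mixed Wiener classes in $L_2$: a proof by rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<p\le2$ and $\alpha>(1-1/p)_+$, the Gelfand numbers of the embedding $\mathcal A_p^\alpha(\mathbb T^d)\to L_2(\mathbb T^d)$ have order $n^{-(\alpha+1/p-1/2)}\log(n)^{(d-1)\alpha}$. We give a short, self-contained proof of this theorem of Moeller. It uses one matrix of signs and one random rounding to the integers. It needs no decomposition into layers and no known estimate for widths.

**Outline**

1. Introduction
2. Gelfand numbers
3. Sampling numbers

## 1. Introduction

### Weighted mixed Wiener spaces

Put $\omega_{\mathbf k}=\prod_{i=1}^d(1+|k_i|)$ for $\mathbf k\in\mathbb Z^d$. Given $\alpha,p>0$, the space $\mathcal A_p^\alpha(\mathbb T^d)$ consists of the functions $f\in L_1(\mathbb T^d)$ with

$$\|f\|_{\mathcal A_p^\alpha}=\Big(\sum_{\mathbf k\in\mathbb Z^d}\omega_{\mathbf k}^{\alpha p}\,|\hat f(\mathbf k)|^p\Big)^{1/p}<\infty .$$

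The torus carries its normalized measure. Logarithms are natural, and constants may depend on $d,p,\alpha$ but never on $n$.

### Gelfand and sampling numbers

The Gelfand numbers of a bounded operator $T:X\to Y$ between quasi-Banach spaces are

$$c_n(T)=\inf_{\operatorname{codim}M<n}\ \sup_{x\in M,\ \|x\|_X\le1}\|Tx\|_Y ,$$

where $M$ runs through linear subspaces of $X$. Our proof also applies if $M$ is required to be closed. For a space $X$ of continuous functions on $\mathbb T^d$, the non-linear sampling numbers in $L_2$ are

$$\varrho_n(X)_2=\inf_{t_1,\dots,t_n\in\mathbb T^d}\ \inf_{R:\mathbb C^n\to L_2}\ \sup_{\|f\|_X\le1}\big\|f-R(f(t_1),\dots,f(t_n))\big\|_{L_2}.$$

### Motivation

- Several $s$-numbers of weighted Wiener algebras were determined by Nguyen, Nguyen and Sickel [4]. The order of the Gelfand numbers is the main theorem of Moeller [1, Theorem 2]; see also [2]. It is Theorem 1 below. A version for more general target spaces is [3, Theorem 5.8].
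- These proofs split a diagonal operator into hyperbolic layers, sort the layers into three ranges, and distribute the codimension among them. The middle range rests on estimates for the widths of finite-dimensional $\ell_p$-balls [5–9], with different estimates for $p\le1$ and $p>1$.
- Hinrichs, Prochno and Sonnleitner [10] avoid layers by applying Gordon's escape theorem to $\ell_p$-ellipsoids. For polynomially decaying semiaxes in our smoothness range, their bound has the right order when $1<p\le2$. It loses a factor $\sqrt{\log n}$ at $p=1$, and their separate bound for $p<1$ depends on the ambient dimension. Further results for $p\ge1$, also based on Gaussian processes, are in [11].

The proof below needs neither the layers nor these external results. It uses no nets, restricted isometries or operator norm bounds for random matrices. Its probabilistic part consists of one fourth moment and one variance computation. The cases $p\le1$ and $p>1$ differ only by one use of Hölder's inequality.

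### Origin of the ideas

Kernels of random sign matrices go back to Kashin [5]. The closest method is that of Klartag and Livshyts [12] and Livshyts [13]. They use random rounding, in the sense of Raghavan and Thompson [14], in place of the usual net approximation, so that column lengths take over the role of the operator norm. In a similar way, Oliveira [15] and Lecué and Mendelson [16] use Maurey's empirical method to transfer lower bounds from sparse vectors to general ones.

Lemma 2 is classical (see [17] for finer results), and so is the dimension argument for the lower bound. Lemma 3 is a standard lower tail computation, as in [18]. Counting lattice points by a generating function is also standard [19].

The contribution here is to round in the whole infinite-dimensional weighted ball at once. Rounding does not increase a weighted sum $\sum_j|v_jx_j|^r$ on average when $r\le1$, and the relevant ball contains only $e^{O(n)}$ integer points.

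## 2. Gelfand numbers

**Theorem 1.** *Let $d\in\mathbb N$, $0<p\le2$, $\alpha>(1-\frac1p)_+$ and $\lambda=\frac1p-\frac12$. Then, for all $n\in\mathbb N$,*

$$c_n\big(\mathrm{id}:\mathcal A_p^\alpha(\mathbb T^d)\to L_2(\mathbb T^d)\big)\asymp n^{-(\alpha+\lambda)}\log(en)^{(d-1)\alpha}.\tag{1}$$

For $n\ge2$ one may replace $\log(en)$ by $\log n$, which gives the form stated in [1].

*Idea of proof.* We choose a matrix $A$ with $O(n)$ rows such that $\|z\|_2\le2\|Az\|_2$ for all integer points $z$ of a weighted ball. A suitably scaled $x\in\ker A$ is rounded to such a point, with both $z-x$ and $A(z-x)=Az$ short. Then $z$ is short, and hence so is $x$.

### Passing to sequences

List the frequencies as $\mathbf k_1,\mathbf k_2,\dots$ so that $w_j=\omega_{\mathbf k_j}$ is non-decreasing. Let $X$ be the space of complex sequences with

$$\|x\|_X=\Big(\sum_{j\ge1}|w_j^\alpha x_j|^p\Big)^{1/p}<\infty .$$

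Since $p\le2$ and $w_j\ge1$, we have $\|x\|_2\le\|x\|_X$. The map $f\mapsto(\hat f(\mathbf k_j))_j$ identifies $L_2$ with $\ell_2$ and $\mathcal A_p^\alpha$ with $X$, both isometrically. So we must estimate $c_n:=c_n(\mathrm{id}:X\to\ell_2)$.

### Hyperbolic cross

**Lemma 2.** *For every fixed $s>1$ and all $n\in\mathbb N$,*

$$w_n\asymp\frac{n}{\log(en)^{d-1}}\qquad\text{and}\qquad\sum_{j>n}\Big(\frac{w_n}{w_j}\Big)^s\lesssim_s n.\tag{2}$$

*Proof.* For real $R\ge1$ let $H_d(R)=\#\{\mathbf k\in\mathbb Z^d:\omega_{\mathbf k}\le R\}$. Then $H_d(R)\asymp R\log(eR)^{d-1}$. Indeed, $H_1(R)=2\lfloor R\rfloor-1$, and by induction

$$H_{d+1}(R)\asymp\sum_{1\le l\le R}H_d(R/l)\asymp R\sum_{1\le l\le R}\frac{\log(eR/l)^{d-1}}{l}\asymp R\log(eR)^d .$$

For the lower bound in the last step, keep only the terms with $l\le\sqrt R$.

We have $w_1=1$. For $n\ge2$ we have $w_n\ge2$ and $H_d(w_n/2)<n\le H_d(w_n)$. Thus $n\asymp w_n\log(ew_n)^{d-1}$. This implies $\log(ew_n)\asymp\log(en)$ and the first claim.

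For $j>n$, the inequality $\log(ej)\le\log(en)\log(ej/n)$ now gives

$$(w_n/w_j)^s\lesssim_s(n/j)^s\log(ej/n)^{(d-1)s}\lesssim_s(n/j)^{(s+1)/2}.$$

Summing over $j>n$ proves the second claim. ∎

### Signs and rounding

Let $J$ be a countable set. By a *sign matrix* with $m$ rows we mean an $m\times J$ matrix with entries $\pm m^{-1/2}$. Its columns have Euclidean length one, so it acts boundedly on $\ell_1(J)$.

**Lemma 3.** *Let $\Lambda$ be a set of fewer than $e^{m/12}$ finitely supported vectors in $\mathbb R^J$. Then some sign matrix $A$ with $m$ rows satisfies $\|z\|_2\le2\|Az\|_2$ for all $z\in\Lambda$.*

*Proof.* Choose the signs independently and uniformly, and fix a finitely supported $z$ with $\|z\|_2=1$. Then $m\|Az\|_2^2$ is a sum of $m$ independent copies of $\xi^2$, where $\xi=\sum_j\pm z_j$. We have $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3-2\sum_jz_j^4\le3$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

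$$\mathbb E e^{-\xi^2/3}\le1-\tfrac13+\tfrac16\le e^{-1/6}.$$

Markov's inequality gives

$$\mathbb P\big(\|Az\|_2\le\tfrac12\big)\le e^{m/12}\,\mathbb E e^{-m\|Az\|_2^2/3}\le e^{-m/12}.$$

Now take a union bound over the normalized non-zero elements of $\Lambda$. ∎

**Lemma 4.** *Let $0<r\le1$, let $v_j\ge1$ for $j\in J$, and put $\Phi(x)=\sum_{j\in J}|v_jx_j|^r$. Let $A$ be a sign matrix. For every $x\in\mathbb R^J$ with $\Phi(x)<\infty$ there is a finitely supported $z\in\mathbb Z^J$ such that*

$$\Phi(z)+\|z-x\|_2^2+\|A(z-x)\|_2^2\le3\,\Phi(x).\tag{3}$$

*Proof.* Note that $x\in\ell_r\subset\ell_1$. Put $t_j=x_j-\lfloor x_j\rfloor$. Independently for each $j$, let $Z_j=\lfloor x_j\rfloor+1$ with probability $t_j$, and $Z_j=\lfloor x_j\rfloor$ otherwise.

Then $\mathbb EZ_j=x_j$. Consecutive integers never have opposite signs, so also $\mathbb E|Z_j|=|x_j|$. Jensen's inequality gives $\mathbb E|Z_j|^r\le|x_j|^r$, and hence $\mathbb E\Phi(Z)\le\Phi(x)$. Each non-zero $Z_j$ contributes at least $1$ to $\Phi(Z)$, so $Z$ is almost surely finitely supported.

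Next,

$$\operatorname{Var}Z_j=t_j(1-t_j)\le\operatorname{dist}(x_j,\mathbb Z)\le\min\{1,|x_j|\}\le|x_j|^r .$$

The variables $Z_j-x_j$ are independent and centred, and the columns of $A$ have length one. Expanding the square for finite partial sums and applying Fatou's lemma, we get

$$\mathbb E\|A(Z-x)\|_2^2\le\sum_j\operatorname{Var}Z_j=\mathbb E\|Z-x\|_2^2\le\Phi(x).$$

Thus (3) holds in expectation, and therefore for some finitely supported value $z$ of $Z$. ∎

### Proof of Theorem 1

By (2), the claim is that $c_n\asymp n^{-\lambda}w_n^{-\alpha}$.

**Lower bound.** A subspace of codimension less than $n$ contains some $x\ne0$ supported in $\{1,\dots,n\}$. Since $p\le2$,

$$\|x\|_X\le w_n^\alpha\|x\|_p\le w_n^\alpha n^{\lambda}\|x\|_2 .$$

Hence $c_n\ge n^{-\lambda}w_n^{-\alpha}$.

**Upper bound.** Let $r=\min\{1,p\}$ and fix $\beta$ with $0<\beta<\alpha-(1-\frac1p)_+$. Given $n$, put

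$$J=\{j:j>n\},\qquad u_j=\frac{w_j}{w_n}\ge1\quad(j\in J),\qquad\Phi(x)=\sum_{j>n}|u_j^\beta x_j|^r .$$

*Step 1: comparison of norms.* For all $x\in X$,

$$\Phi(x)^{1/r}\lesssim n^{\frac1r-\frac1p}\Big(\sum_{j>n}|u_j^\alpha x_j|^p\Big)^{1/p}\le n^{\frac1r-\frac1p}\,w_n^{-\alpha}\|x\|_X.\tag{4}$$

For $p\le1$ this follows from $u_j^\beta\le u_j^\alpha$. For $p>1$ it is Hölder's inequality with $p'=p/(p-1)$, because $(\alpha-\beta)p'>1$ and so $\sum_{j>n}u_j^{-(\alpha-\beta)p'}\lesssim n$ by (2).

*Step 2: counting integer points.* Let $\Lambda=\{z\in\mathbb Z^J:\Phi(z)\le3n\}$. Its elements are finitely supported. Fix $K>\max\{1,1/\beta\}$, and then $C$ such that $e^{-t^r}\le Ct^{-K}$ for $t\ge1$. Then

$$e^{-3n}\,\#\Lambda\le\sum_{z\in\Lambda}e^{-\Phi(z)}\le\prod_{j>n}\Big(1+2\sum_{l\ge1}e^{-(u_j^\beta l)^r}\Big)\le\exp\Big(2C\sum_{l\ge1}l^{-K}\sum_{j>n}u_j^{-\beta K}\Big).$$

The last exponent is $O(n)$ by (2). Hence $\#\Lambda<e^{bn/12}$ for some $b\in\mathbb N$ independent of $n$.

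*Step 3: the subspace.* Let $A$ be the sign matrix with $bn$ rows that Lemma 3 provides for $\Lambda$, and put

$$M=\big\{x\in X:\ x_1=\dots=x_n=0,\ \ A(x_j)_{j>n}=0\big\}.$$

The defining functionals are continuous by (4), since $\sum_{j>n}|x_j|\le\Phi(x)^{1/r}$. So $M$ is closed and $\operatorname{codim}M\le(b+1)n$. We regard its elements as sequences indexed by $J$.

Let $x\in M$ be real with $\Phi(x)=n$, and take $z$ from Lemma 4 with $v_j=u_j^\beta$. Then $z\in\Lambda$ and $Az=A(z-x)$. By the choice of $A$ and (3),

$$\|x\|_2\le\|z-x\|_2+\|z\|_2\le\|z-x\|_2+2\|A(z-x)\|_2\le3\sqrt{3n}.$$

By homogeneity and (4), every real $x\in M$ therefore satisfies

$$\|x\|_2\le3\sqrt3\;n^{\frac12-\frac1r}\,\Phi(x)^{1/r}\lesssim n^{-\lambda}w_n^{-\alpha}\|x\|_X.\tag{5}$$

Since $A$ is real, the real and imaginary parts of any $x\in M$ lie in $M$. Their quasi-norms are at most $\|x\|_X$. So (5) holds on all of $M$, with twice the constant.

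Finally, for $N\ge b+2$ take $n=\lfloor N/(b+2)\rfloor\asymp N$. Then $\operatorname{codim}M<N$, and (5) and (2) give

$$c_N\lesssim n^{-\lambda}w_n^{-\alpha}\asymp N^{-\lambda}w_N^{-\alpha}.$$

The finitely many $N<b+2$ are covered by $c_N\le1$. ∎

**Remark 5.** For $p=1$, restriction to the first $2n$ coordinates gives

$$c_n(\mathrm{id}:\ell_1^{2n}\to\ell_2^{2n})\le w_{2n}^\alpha\,c_n\lesssim n^{-1/2}.$$

This is Kashin's theorem on Euclidean sections [5]. Every proof of Theorem 1 must therefore prove or import a result of that strength. Here that work is done in Lemmas 3 and 4 and Steps 2 and 3.

## 3. Sampling numbers

The lower bound for non-linear sampling, stated for $p=1$ in [1, (16)], follows in the usual way.

**Corollary 6.** *Under the assumptions of Theorem 1,*

$$\varrho_n\big(\mathcal A_p^\alpha(\mathbb T^d)\big)_2\gtrsim n^{-(\alpha+\lambda)}\log(en)^{(d-1)\alpha}.$$

*Proof.* By (4), functions in $\mathcal A_p^\alpha$ have absolutely convergent Fourier series, so point values are defined. The functions vanishing at $n$ given nodes form a subspace of codimension at most $n$. If $f$ lies in its unit ball, then $f$ and $-f$ produce the same data. Any reconstruction thus has error at least $\|f\|_{L_2}$ on one of them. Hence $\varrho_n\ge c_{n+1}$, and Theorem 1 applies. ∎

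The separate results of [1] on best $m$-term approximation, and the upper bound for $\varrho_n$ derived from them, are not treated here.
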